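# THE VALUE OF FORESIGHT IN AVERAGE COST DISPATCHING WITH BATCH AND REGENERATIVE ARRIVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Letters of finitely many types arrive in Poisson batches and incur waiting costs that are linear in time. They are shipped in loads, at a cost that is an arbitrary increasing function of the load. Suppose that each batch has at most $b$ letters, which share a waiting cost rate. We show that a break-even rule, which does not use the arrival law, has long-run average cost at most $(1+o(1))\ln b$ times that of a dispatcher who knows all future arrivals. This factor is asymptotically exact: in some models every policy, even one that knows the arrival law, loses a factor $\ln b-O(\ln\ln b)$. A bound of order $\ln b$ is also proved for regenerative inputs whose cycles satisfy the same size condition and whose cycle lengths have a bounded coefficient of variation.

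## 1. INTRODUCTION

Letters arrive at a post office, each belonging to one of finitely many types. A waiting letter $r$ costs $h_r>0$ per unit time, where $h_r$ depends on its type. At any moment one or more sets of waiting letters may be shipped. Shipping the set $S$ costs $K(S)<\infty$, which depends on the number of letters of each type in $S$. We require only that $K(\emptyset)=0$ and that $K(S)\le K(S')$ when $S\subset S'$. Thus $K$ may reflect setup charges, truck capacities or the lengths of delivery tours.

The input consists of independent, identically distributed *clusters*. A cluster has a length $\tau$, with $E\tau<\infty$, and a finite list of letters, each arriving at a specified offset in $[0,\tau]$ from the start of the cluster. Any dependence within a cluster is allowed. We consider two arrangements.

(i) *Poisson input.* Clusters start at the points of an independent Poisson process. When all offsets are zero, the clusters are called *batches*.

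(ii) *Regenerative input.* Each cluster starts when the preceding one ends, and $E\tau>0$. The clusters are then called *cycles*.

The size of a cluster is limited as follows.

**Condition 1:** There is a constant $b\ge1$ such that, in every nonempty cluster,
$$\sum_r h_r\le b\,\min_r h_r .$$

If the letters of a cluster share a rate, this says that there are at most $b$ of them. Rates in different clusters need not be comparable.

A policy $\pi$ chooses shipments from the history observed so far, possibly with independent randomization. Let $Z(T)$ be its cost up to time $T$, and put
$$\phi_\pi=\limsup_{T\to\infty}E_\pi Z(T)/T,\qquad g=\inf_\pi\phi_\pi .$$
Let $C(T)$ be the least cost of shipping all the clusters that start in $[0,T]$ when they are known in advance, and put
$$g^*=\lim_{T\to\infty}EC(T)/T .$$
We ask how large $g/g^*$ can be, and whether a simple policy achieves the best possible guarantee.

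Let $\rho(b)$ be the supremum of $g/g^*$ over all models with Poisson input that satisfy Condition 1 and have $g^*>0$. Theorems 1 and 3 show that, as $b\to\infty$,
$$\ln b-O(\ln\ln b)\;\le\;\rho(b)\;\le\;\ln b+O\big((\ln b)^{2/3}\big).\tag{1}$$
The upper bound is achieved by a rule that uses $b$ but nothing else about the arrival law. The lower bound holds already for batches whose letters share a rate. For regenerative input satisfying Condition 1, Theorem 2 gives the factor $O(v(v+\ln b))$, where $v=E\tau^2/(E\tau)^2$. None of these bounds involves $K$, the number of types, or the number of letters in a load.

Ross [11] used a post office with Poisson batches and a single type to illustrate his theory of average cost semi-Markov decision processes. He showed that a threshold policy is optimal, for a waiting cost rate that is any bounded increasing function of the number of letters present. With many types his optimality equation has a state variable for each type, and it is natural to seek an explicit rule with a guarantee.

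For arbitrary inputs, Carrasco, Pruhs, Stein and Verschae [2] showed that the best guarantee against foresight is logarithmic in the total number of requests, which gives no bound on a long-run average. Azar, Chiplunkar, Kutten and Touitou [1] gave upper and lower bounds for covering costs that grow with the size of the set system. For letters arriving singly in independent Poisson streams of known rates, Mari, Pawłowski, Ren and Sankowski [10] obtained the factor 210 when $K$ is the weight of a rooted subtree. Lu, Ren and Liu [9] treat coverage costs, also with independent arrivals. Our concern is the effect of dependence among arrivals.

Several ingredients are borrowed. Balancing waiting cost against shipping cost is an old idea, analyzed for one type in [4]. Lemma 3 is the harmonic estimate for greedy covering [3]. Lemma 2 uses a randomly offset geometric grid, a standard device, and treats one coordinate at a time, as in the proof of the strong maximal theorem [6]. Lemma 4 is a version of Feige's partition systems [5], and nested time scales occur in the lower bound of [1].

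## 2. A SHIFT INEQUALITY

Condition 1 is assumed from now on. Let $\Delta$ be the maximum of $K(\{r\})/h_r$ over all types.

We first note some facts about $g^*$. The expected least cost of the first $n$ clusters is subadditive in $n$. Adding or deleting a cluster changes the least cost by a bounded amount, since its at most $b$ letters can be shipped singly. Hence the limit $g^*$ exists, and it is unaffected by adding or deleting $o(T)$ clusters in expectation. For Poisson input, subadditivity in $T$ also gives $g^*\le EC(T)/T$ for every $T$.

Moreover, $g^*\le g$. Indeed, a letter that has waited more than $\Delta$ at time $T$ could have been shipped alone on arrival for less. The expected number of other unshipped letters is bounded, so $EC(T)\le E_\pi Z(T)+O(1)$.

**Definition:** Let $\beta\ge1$, and let $x_r$ be the arrival time of letter $r$. Numbers $D_r\ge0$ are *$\beta$-feasible* if
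$$\beta\sum_{r\in S}h_r(t-x_r)\le K(S)\tag{2}$$
for every time $t$ and every set $S$ of letters satisfying $x_r\le t<x_r+D_r$.

Taking $S=\{r\}$ shows that $D_r\le\Delta$. Feasible numbers give a lower bound on the cost of any input obtained by postponing clusters. The useful postponement of a cluster depends on the whole input, however, so the postponed input is no longer Poisson. The next two lemmas deal with this difficulty.

Fix $T$, a nonempty cluster, and a grid $A=\{\theta e^{k\beta^2}:k\in\mathbb Z\}$ with $\theta>0$. Put
$$N=5+\beta^{-2}\ln b .$$
A *profile* is a function on $A$ of the form
$$p(a)=\beta a\sum_r h_r\,1\{a<d_r\},\qquad 0\le d_r<\infty ,$$
where the sum is over the letters of the cluster. There are only countably many such functions. Write $|p|=\sum_{a\in A}p(a)$, and say that $p$ *fits* $x\in[0,T]$ if $p(a)=0$ for $a>T-x$.

Let $\partial$ be an extra point, which will stand for deletion of the cluster. For a bounded Borel function $F$ on $[0,T]\cup\{\partial\}$, define
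$$\Gamma F(x)=\sup_{p\text{ fits }x}\left\{\frac{|p|}{N}+\min\Big(F(\partial),\ \inf_{a\in A,\ a\le T-x}\big[F(x+a)-p(a)\big]\Big)\right\}.$$
The function $\Gamma F$ is bounded and Borel, and $\Gamma$ preserves order.

**Lemma 1:** If $F(y)\ge F(\partial)$ for all $y$, then
$$\int_0^T\Gamma F(x)\,dx\le\int_0^TF(y)\,dy .$$

**Proof:** Subtracting a constant, we may suppose that $F(\partial)=0$. Put $h_-=\beta\min h_r$ and $h_+=\beta\sum h_r$. Then $h_+\le bh_-$, and each $p(a)$ is zero or lies in $[ah_-,ah_+]$. For $f\ge0$ let
$$G_a(f)=\Big[\min(f,ah_+)+\tfrac12ah_-\Big]\,1\{f\ge\tfrac12ah_-\}.$$

These functions have two properties. First, for $f,z\ge0$,
$$p(a)\le f+z\quad\text{implies}\quad p(a)\le G_a(f)+G_a(z).\tag{3}$$
To see this, suppose $p(a)>0$. Then at least one of $f,z$ is at least $ah_-/2$. If both are, use $\min(f+z,ah_+)\le\min(f,ah_+)+\min(z,ah_+)$. If, say, $z<ah_-/2$, use $p(a)\le\min(f,ah_+)+z\le G_a(f)$.

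Second,
$$\sum_{a\in A}G_a(f)\le Nf .\tag{4}$$
Only grid points $a\le2f/h_-$ contribute. The terms $ah_-/2$ sum to at most $f/(1-e^{-1})$, and so do the terms $ah_+$ with $a\le f/h_+$. There remain at most $1+\beta^{-2}\ln(2b)$ terms equal to $f$. Since $2/(1-e^{-1})+1+\ln2<5$, (4) follows.

Now let $p$ fit $x$, and put $z=\sup_{a\le T-x}[p(a)-F(x+a)]^+$. The minimum in the definition of $\Gamma F(x)$ equals $-z$. By (3) and (4),
$$|p|\le\sum_{a\le T-x}G_a(F(x+a))+Nz .$$
Therefore $\Gamma F(x)\le N^{-1}\sum_{a\le T-x}G_a(F(x+a))$. Integrating, substituting $y=x+a$ in each term, and using (4) again, we get
$$\int_0^T\Gamma F(x)\,dx\le\frac1N\int_0^T\sum_aG_a(F(y))\,dy\le\int_0^TF(y)\,dy .$$

Q.E.D.

**Lemma 2:** Let the input be Poisson, and let $D_r$ be random variables that are $\beta$-feasible with probability 1. They may depend on the input in any way. If $H(T)$ is the sum of $h_rD_r$ over the clusters that start in $[0,T]$, then
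$$EH(T-\Delta)\le(1+\beta)N\,EC(T),\qquad T\ge\Delta .$$

**Proof:** Label the nonempty clusters that start in $[0,T]$ in random order as $1,\dots,n$, and call their starting times $X_1,\dots,X_n$. Give cluster $i$ the grid $A_i=\{e^{(k+U_i)\beta^2}:k\in\mathbb Z\}$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and of everything else. Define
$$\psi_i(u)=\beta\max\{a\in A_i:a\le\beta u\},\qquad\psi_i(0)=0 .$$
Averaging over $U_i$ gives $E\psi_i(u)=(1-e^{-\beta^2})u\le u$.

For $y\in([0,T]\cup\{\partial\})^n$, consider the problem in which cluster $i$ starts at $y_i$, or is deleted if $y_i=\partial$. In this problem a letter $r$ of cluster $i$ pays $h_r\psi_i(u)$ for a wait of length $u$. Let $F(y)$ be the least total cost.

Each load may be shipped at its last arrival, so $F$ is a minimum over finitely many partitions and is bounded and Borel. Since $K$ is increasing, deleting a cluster cannot increase $F$. A schedule that is optimal for the true costs does not depend on the $U_i$, and using it gives
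$$EF(X)\le EC(T).\tag{5}$$

For $X_i\le T-\Delta$ define
$$p_i(a)=\beta a\sum_{r\in i}h_r\,1\{D_r>(1+1/\beta)a\},$$
and otherwise put $p_i=0$. Then $p_i$ is a profile that fits $X_i$. Suppose that each $y_i$ is either $\partial$ or a point $X_i+a_i\le T$ with $a_i\in A_i$. We claim that
$$F(y)\ge\sum_{i:\,y_i\ne\partial}p_i(a_i).\tag{6}$$

Take any schedule for $y$, and a letter $r$ counted in $p_i(a_i)$. If it waits at least $a_i/\beta$, it pays at least $\beta a_ih_r$. Otherwise it is shipped at a time $t$ with
$$x_r+a_i\le t<x_r+(1+1/\beta)a_i<x_r+D_r ,$$
where $x_r$ is its original arrival time. By (2) and the monotonicity of $K$, each shipment costs at least the sum of $\beta a_ih_r$ over its letters of this second kind. This proves (6).

Now condition on $n$, the contents of the clusters, and the $U_i$. The $X_i$ are then independent and uniform on $[0,T]$. Let $\Gamma_i$ be the operator of Lemma 1 for cluster $i$, acting on the $i$th coordinate. Put $F_0=F$ and $F_i=\Gamma_iF_{i-1}$.

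Because the operators preserve order, replacing a coordinate $j>i$ by $\partial$ cannot increase $F_i$. Lemma 1 therefore applies at each step, with the other coordinates held fixed, and yields
$$EF_n(X)\le EF_{n-1}(X)\le\dots\le EF(X).$$

On the other hand, for each outcome we may insert the particular profile $p_i$ in the $i$th supremum. This gives
$$F_n(X)\ge\frac1N\sum_i|p_i|+\inf_y\Big[F(y)-\sum_{i:\,y_i\neq\partial}p_i(a_i)\Big]\ge\frac1N\sum_i|p_i| ,$$
where the infimum is over the vectors $y$ allowed in (6). Removing the conditioning and using (5), we obtain $E\sum_i|p_i|\le N\,EC(T)$.

Finally, for $X_i\le T-\Delta$, the average of $|p_i|$ over $U_i$ is
$$\frac1{\beta^2}\int_0^\infty\beta a\sum_{r\in i}h_r1\{D_r>(1+1/\beta)a\}\,\frac{da}{a}=\frac1{1+\beta}\sum_{r\in i}h_rD_r .$$

Q.E.D.

## 3. AVERAGE COST BOUNDS

**Definition:** The *break-even rule* $\pi_\beta$ ships a nonempty set $S$ of waiting letters as soon as
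$$\beta\sum_{r\in S}h_r(t-x_r)=K(S).$$
Ties are broken in a fixed manner, and the test is repeated on the letters that remain.

The left side grows continuously and new letters contribute zero to it. Since $K$ is increasing, the left side never exceeds the right. Thus the waiting times $D_r$ under $\pi_\beta$ are $\beta$-feasible, and the total cost of the rule is $(1+\beta)\sum h_rD_r$.

**Theorem 1:** For Poisson input satisfying Condition 1, and every $\beta\ge1$,
$$\phi_{\pi_\beta}\le\rho_\beta\,g^*,\qquad\text{where }\ \rho_\beta=(1+1/\beta)^2(\ln b+5\beta^2).$$
In particular, $\beta=\max\{1,(\ln b)^{1/3}\}$ gives the upper bound in (1).

**Proof:** We have $Z(T)\le(1+\beta)H(T)$. By Lemma 2,
$$EZ(T)\le(1+\beta)^2N\,EC(T+\Delta)=\rho_\beta\,EC(T+\Delta).$$
Divide by $T$ and let $T\to\infty$.

Q.E.D.

**Remarks:** The rule $\pi_1$ does not need to know $b$, and has the factor $4\ln b+20$. If $K(S)$ is the least cost of covering the types in $S$ by routes from a given list, the rule needs only to compare the accumulated waiting cost on each route with the price of that route.

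Ross [11] observed that his second criterion depends on the transition times only through their means. This carries Theorem 1 over to his decision model with a general interarrival law.

Let batches arrive at the epochs of a renewal process with mean gap $\mu\in(0,\infty)$, their contents being independent of the gaps. An *epoch policy* ships only at arrival epochs. Write $\phi^2_\pi$ for the upper limit of its expected cost in the first $n$ transitions divided by $n\mu$.

**Corollary 1:** In this model, under Condition 1, there is for each $\beta\ge1$ a randomized epoch policy $\hat\pi$, depending on the arrival law only through $\mu$, such that $\phi^2_{\hat\pi}\le\rho_\beta\,\phi^2_\pi$ for every epoch policy $\pi$.

**Proof:** Write $h(B)$ for the total rate of a set $B$. A transition during which $B$ waits has expected waiting cost $\mu h(B)$, and past gaps serve a policy only as independent randomization. Hence $\inf_\pi\phi^2_\pi$ is the same as for exponential gaps. By the argument at the start of Section 2, it is at least the value $g^*$ of that Poisson model.

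Let $\hat\pi$ run $\pi_\beta$ on a simulated clock. At each arrival it draws an exponential time $\sigma$ of mean $\mu$, and immediately makes all the shipments that $\pi_\beta$ would make during that time. If $B_u$ is the set still waiting after simulated time $u$, then
$$\mu\,Eh(B_\sigma)=E\int_0^\sigma h(B_u)\,du .$$
So each transition has the same expected cost as under $\pi_\beta$ with Poisson input. That rule incurs a bounded cost per batch, so the bound of Theorem 1 holds also when the horizon is counted in transitions.

Q.E.D.

We turn to regenerative input, and again compare with full foresight. Examples are renewal streams of batches, and independent days of fixed length with a common but arbitrary law for the arrivals within a day. One cycle cannot now be moved without disturbing the others, so short waits need a separate estimate.

**Lemma 3:** Let the $D_r$ be 1-feasible, and let $S$ be a set of letters of one cluster that have all arrived by time $t$. Then
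$$\sum_{r\in S}h_rD_r\le\sum_{r\in S}h_r(t-x_r)+(1+\ln b)K(S).$$

**Proof:** Let $w(u)$ be the total rate of the letters of $S$ with $x_r+D_r>t+u$. It suffices to bound $\int_0^\infty w(u)\,du$ by $(1+\ln b)K(S)$. By (2), $w(u)\le\min\{h(S),K(S)/u\}$, and therefore $w(u)=0$ for $u>K(S)/\min_{r\in S}h_r$. Integration gives the bound.

Q.E.D.

**Theorem 2:** For regenerative input satisfying Condition 1, with $v=E\tau^2/(E\tau)^2<\infty$,
$$\phi_{\pi_1}\le6v\,(9\ln b+v+41)\,g^* .$$

**Proof:** Put $\mu=E\tau$. Let $g_P$ be the value of $g^*$ for Poisson input of rate $2/\mu$ with the same cluster law. We first compare $g_P$ with $g^*$, and then bound the long and the short waits under $\pi_1$.

*Step 1.* Group the cycles into *rounds*. A round consists of one *lead* cycle, followed by as many cycles as are needed for their total length to exceed $\mu$. The rounds are independent and identically distributed, and the lead cycles have the cycle law.

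Lorden's inequality [8] states that the mean overshoot of a renewal process over any level is at most $E\tau^2/\mu$. A round therefore has mean length at most $(2+v)\mu\le3v\mu$. If $c_n$ is the expected least cost of the first $n$ rounds, Wald's equation gives
$$\lim_n c_n/n\le3v\mu g^* .\tag{7}$$

Take an optimal schedule for these rounds, and keep only the letters of lead cycles. Call such a letter *prompt* if it leaves before its round ends, and *slow* otherwise. Split each shipment into its prompt and slow parts. The prompt parts in round $k$ form a schedule $\sigma_k$ for some of the letters of lead cycle $k$.

Regard all time after round $n$ as round $n+1$. A slow letter of round $k$ that leaves in round $l$ waits for the rest of its own cycle and at least $(l-k)\mu$ longer. Consequently
$$E\sum_k\operatorname{cost}(\sigma_k)\le c_n,\qquad\mu\,E\sum_{r\text{ slow}}h_r\le c_n .\tag{8}$$

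Now translate the lead cycles so that they end at the points $e_1<\dots<e_n$ of an independent Poisson process of rate $2/\mu$. Translate each $\sigma_k$ with its cycle, and make the slow shipments of round $l$ at time $e_{l-1}$. All their letters have arrived by then.

After the end of its cycle, a slow letter now waits $(l-1-k)\mu/2$ on average, which is less than before. Splitting the shipments at most doubled their cost. So the new schedule has expected cost at most $2c_n$.

On the whole line, clusters with Poisson endpoints also have Poisson starting points, with the same cluster law. The clusters that end in $[0,T]$ differ from those that start there by a number with bounded mean. Hence $g_P\mu/2\le2\lim c_n/n$, and (7) gives
$$g_P\le12vg^* .\tag{9}$$

*Step 2.* Let $D_r$ be the waiting times under $\pi_1$, and let $s_i$ be the start of cycle $i$. Go through the points of an independent Poisson process of rate $2/\mu$ in order. Attach to each point the first unattached cycle if that cycle has already started, and otherwise attach a fresh independent cluster. Each choice depends only on the points and on clusters already attached. The result is therefore a Poisson input.

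Cycle $i$ is attached at time $s_i+W_i$, where $W_i$ is independent of that cycle. It is the sojourn time of customer $i$ in an initially empty single-server queue, with interarrival times distributed as $\tau$ and exponential services of mean $\mu/2$.

Kingman's inequality [7] bounds the mean delay before service by the sum of the interarrival and service variances, divided by twice the difference of their means. Hence
$$EW_i\le(v-1)\mu+\mu/4+\mu/2\le v\mu .$$

Give each letter of cycle $i$ the number $(D_r-W_i)^+$, and give zero to the letters of the fresh clusters. These numbers are 1-feasible for the Poisson input. They vanish when $W_i\ge\Delta$. Lemma 2 and (9) now give
$$\limsup_{T\to\infty}\frac1T\,E\sum_{i:\,s_i\le T}\ \sum_{r\in i}h_r(D_r-W_i)^+\le24v(\ln b+5)g^* .\tag{10}$$

*Step 3.* Choose $k$ uniformly from $1,\dots,n$, and consider the conditional law of $\sigma_k$ given lead cycle $k$, with time measured from the start of that cycle. For cycle $i$ of the actual input, draw a schedule $\sigma$ from this conditional law, using independent randomization. The cycle and $\sigma$ are jointly independent of $W_i$.

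By Lemma 3, the letters shipped by $\sigma$ satisfy $\sum h_rD_r\le(1+\ln b)\operatorname{cost}(\sigma)$. For the other letters, use $\min(D_r,W_i)\le W_i$. By (8),
$$E\sum_{r\in i}h_r\min(D_r,W_i)\le(1+\ln b+v)\,c_n/n .$$
Let $n\to\infty$ and apply (7). The sum on the left is bounded for each cycle, and the number of cycles in $[0,T]$ is $T/\mu+o(T)$ in mean. So these terms contribute at most $3v(1+\ln b+v)g^*$ per unit time.

Add this to (10), and double the result to account for shipping costs.

Q.E.D.

**Remarks:** We do not claim that the dependence on $v$ is best possible. Nor have we determined the value of foresight when only the number of letters in a cluster is bounded and their rates are arbitrary.

## 4. AN EXAMPLE

**Theorem 3:** For every sufficiently large integer $b$ there is a model with Poisson batches, each consisting of $b$ letters with a common rate, in which $g^*>0$ and
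$$g\ge\big(\ln b-O(\ln\ln b)\big)\,g^* .$$
In this model $K(S)$ is the least number of routes, from a fixed finite list, needed to cover the types in $S$.

The batches will belong to many levels of urgency, and a truck can carry one piece of a batch from each level. A batch can be cut into $n$ pieces in many ways. Each way, however, names the more urgent batches that may accompany the pieces. With foresight one names batches that are going to arrive. Without it, one must either give up sharing trucks or use about $n\ln b$ pieces that do not fit together.

The parameters are
$$L=\lfloor\ln b-19\ln\ln b\rfloor,\quad J=L^3,\quad n=2L^4,\quad m=n^{4J},\quad M=n^4bm ,$$
$$t_j=nmM^{j-1},\quad w_j=n^2b\,t_j\quad(1\le j\le J),\qquad Q=w_J^5 .$$
Write $[k]=\{1,\dots,k\}$. A *key* $\kappa$ is a $J\times n$ array with entries in $[Q]$, the entries in each row being distinct.

**Lemma 4:** For large $b$ there are maps $\chi_\kappa:[b]\to[n]$, one for each key, with the following property. If a family of pairs $(\kappa,p)$ is such that the sets $\chi_\kappa^{-1}(p)$ cover $[b]$, then either it has at least $Ln$ members, or some key occurs in it with more than $2J$ values of $p$.

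**Proof:** Choose all the values $\chi_\kappa(z)$ independently and uniformly. Fix a family with fewer than $Ln$ members, in which each key $\kappa$ occurs $k_\kappa\le2J=n/L$ times. A given $z$ is left uncovered with probability
$$\prod_\kappa(1-k_\kappa/n)\ge\exp\Big(-\frac{L}{1-1/L}\Big)\ge e^{-L-2}.$$
Since $b\ge L^{19}e^L$, the family covers $[b]$ with probability at most $\exp(-e^{-2}L^{19})$.

We have $\ln M=O(L^3\ln L)$ and $\ln Q=O(L^6\ln L)$. The number of families is therefore at most
$$(nQ^{Jn}+1)^{Ln}=\exp\big(O(L^{18}\ln L)\big).$$
With positive probability none of them covers $[b]$.

Q.E.D.

We now define the model. For each $j\in[J]$, batches of *level* $j$ arrive in an independent Poisson stream of rate 1. Such a batch has a *color* $c\in[M]^j$ and a *serial number* $s\in[Q]$, chosen independently and uniformly. It contains one letter of each type $(j,c,s,z)$, $z\in[b]$. These letters have rate $1/(bt_j)$.

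A *route* consists of a string $c\in[M]^J$ and, for each level $j$, a serial number $s_j$, a key $\kappa_j$ and an index $p_j\in[n]$, subject to
$$\kappa_j(i,p_j)=s_i\qquad\text{for all }i<j .\tag{11}$$
It covers the types $(j,c|_j,s_j,z)$ with $\chi_{\kappa_j}(z)=p_j$, where $c|_j$ is the prefix of $c$ of length $j$. Let $K(S)$ be the least number of routes covering the types in $S$. Each use of a route will be called a *truck*.

Whatever the serial numbers, a key satisfying (11) can be chosen at any level. In particular, a single batch can always be shipped on $n$ trucks, by fixing a key at its level and using each index once. Also $g^*>0$, because in each interval of length 2 whose first half contains an arrival, either a truck leaves or a letter waits for a unit of time.

**Lemma 5:** In this model, $g^*\le n+2J+3$.

**Proof:** Extend the input to the whole line, and call the intervals $[kt_j,(k+1)t_j)$ the *periods* of level $j$. We shall *place* most batches, level by level, so that the following hold for each placed batch of level $j$.

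(a) It is assigned to $n$ trucks that leave in the level-$j$ period following its arrival.

(b) Each of these trucks has exactly one placed batch of each level $i\le j$, and their colors are prefixes of one another.

(c) For each $i<j$, these trucks have $n$ different batches of level $i$.

Each batch of level 1 is placed on $n$ new trucks, which leave at the start of the next level-1 period.

For $j\ge2$, fix a level-$j$ period and a color $c'\in[M]^{j-1}$. Divide the period into $n$ equal subintervals. Each is a union of level-$i$ periods, for every $i<j$.

Let $Y_p$ be the number of batches of level $j-1$ and color $c'$ that arrive in the $p$th subinterval shifted back by $t_{j-1}$. Let $Y'_p$ be the number of these that were placed. Then $Y_p$ is Poisson with mean $m$, and the placed batches supply $nY'_p$ trucks in the $p$th subinterval. Form $n\min_pY'_p$ disjoint groups, each with one such truck from every subinterval.

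Assign these groups, as far as they go, to the level-$j$ batches of the preceding period whose color begins with $c'$. The number $Y$ of such batches is Poisson with mean $nm$. Properties (a)–(c) hold, and the number left unplaced is at most
$$|Y-nm|+n\sum_p|Y_p-m|+n\sum_p(Y_p-Y'_p).$$

Use the same procedure in every period, and let $\delta_j$ be the expected number of unplaced level-$j$ batches per unit time. Summing over $c'$ and dividing by $t_j$ gives
$$\delta_1=0,\qquad\delta_j\le2n/\sqrt m+n\delta_{j-1}.$$
Since $\sqrt m=n^{2J}$, it follows that $\delta_j\le n^{-2}$ for all $j$.

We use this assignment to ship the batches that arrive in $[0,T_0)$, where $T_0=nt_J$. Suppose first that all the batches arriving in $[-t_J,T_0+t_J)$ have different serial numbers.

For each placed batch of level $j$ that is to be shipped, choose a key whose $p$th column lists, in the rows $i<j$, the serial numbers of the lower-level batches on its $p$th truck. By (c) such a key exists. Put the letters with $\chi_\kappa(z)=p$ on that truck. By (b) and (11), the load of each truck is covered by one route. Each unplaced batch is shipped on arrival on $n$ trucks of its own.

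The shared trucks cost at most $n(T_0+t_J)=(n+1)T_0$ in expectation. Waiting costs at most 2 per batch, or $2JT_0$ in expectation. The unplaced batches cost at most $nJn^{-2}T_0\le T_0$ in expectation.

If two serial numbers coincide, ship every batch on arrival. The number $V$ of batches in $[-t_J,T_0+t_J)$ is Poisson with mean at most $w_J$. So this event adds at most $nEV^3/Q\le5nw_J^3/Q\le1$ to the expected cost. The lemma follows from $g^*\le EC(T_0)/T_0$.

Q.E.D.

**Lemma 6:** In this model every policy satisfies
$$\liminf_{T\to\infty}EZ(T)/T\ge Ln\,\big(1-O(1/L)\big).$$

**Proof:** Fix a least cover for each possible load, so that each shipment becomes a collection of trucks with specified routes. Write $Z=Z(T)$. At most $Z$ trucks leave by time $T$.

Consider a batch of level $j$ that arrives at a time $x\le T-w_J$. Its *window* is $[x,x+w_j]$. A truck *belongs* to the batch if it leaves in this window and its route has the color and serial number of the batch at level $j$. Call the batch *regular* if

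(i) all its letters leave within its window;

(ii) no other batch of the same level and color arrives within time $w_j$ of $x$; and

(iii) its serial number occurs in no key of a truck that left during $[x-w_J,x)$.

A batch violating (i) incurs a waiting cost of at least $w_j/(bt_j)=n^2$, so there are at most $Z/n^2$ of them. A batch violates (ii) with probability at most $2w_j/M^j=2/n$.

For (iii), the keys of one truck contain at most $J^2n$ entries, and the serial number of a new batch is independent of all earlier decisions. Since batches arrive at total rate $J$, the expected number of violations is at most $J^3nw_J\,EZ/Q\le EZ/n^2$.

Thus the number $R$ of regular batches satisfies
$$ER\ge J(T-w_J)(1-2/n)-2EZ/n^2 .\tag{12}$$

We next bound $R$ from above. By (ii), a truck belongs to at most one regular batch of each level. So at most $JZ/(Ln)$ regular batches have $Ln$ or more trucks.

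Take any other regular batch, say of level $j$ and color $c$. By (i) and Lemma 4, more than $2J$ of its trucks use one key $\kappa$ at level $j$, with distinct indices. Mark these trucks, and let $\sigma$ be the time at which the first of them leaves. We claim that, for each $i<j$, at most one marked truck belongs to a regular batch of level $i$.

Suppose that two do. By (11), their level-$i$ batches have as serial numbers two different entries of row $i$ of $\kappa$. So they are different batches, both of color $c|_i$. Both arrived by time $\sigma+w_J$. Neither arrived after $\sigma$, since $\kappa$ was used at time $\sigma$ and (iii) would fail. Each has a truck leaving at or after $\sigma$, so both windows contain $\sigma$. This contradicts (ii) and proves the claim.

The batch therefore has at least $J$ trucks that belong to no regular batch of lower level. These sets of trucks are disjoint for different batches, whether of the same level or not. So there are at most $Z/J$ such batches, and
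$$R\le\frac{JZ}{Ln}+\frac ZJ .$$
Combining this with (12) and using $Ln/J^2=2/L$, we obtain
$$\liminf_{T\to\infty}\frac{EZ(T)}T\ge\frac{Ln\,(1-2/n)}{1+2/L+2L/(Jn)} .$$

Q.E.D.

**Proof of Theorem 3:** Since $2J=n/L$, Lemma 5 gives $g^*\le n(1+O(1/L))$. By Lemma 6,
$$g/g^*\ge L-O(1)=\ln b-O(\ln\ln b).$$

Q.E.D.

**Remarks:** Theorems 1 and 3 together prove (1). A stream of Poisson batches is also a regenerative input with $v=2$, so the order $\ln b$ in Theorem 2 cannot be improved.
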